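# Jackknife Model Averaging for Quantile Regressions with More Regressors than Tail Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear quantile regression (QR) and jackknife model averaging (JMA) at a level τ ≤ 0.05 that may tend to zero. The number k of regressors may be comparable with, or far larger than, the expected number nτ of tail observations. We assume IID data, log-concave regressors, a light-tailed response with a regular conditional density, and candidate models that can match conditional tail probabilities up to a polylogarithmic factor. When nτ and n/k exceed a power of log n, the out-of-sample violation rate of a QR is τ + k/n up to logarithmic factors, yet the fit is stable under deletion of observations. It follows that JMA over polynomially many models is asymptotically optimal, although its candidates need not be consistent. Adding one free constant to JMA gives a violation rate of τ(1 + o(1)). We also find the exact limit for a location model with independent regressors and a log-concave error distribution with an exponential-type tail. If nτ and 1/τ grow polynomially and k/(nτ) → γ ∈ (0, ∞), the violation rate is asymptotic to τγ/(1 − e^{−γ}). When such a model contains all the other candidates, averaging by AIC or BIC inherits this rate.

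**JEL Classification:** C21, C52, C53

**Key Words:** Cross-validation; Extreme quantile; High dimensionality; Model averaging; Stability; Value-at-Risk

## 1 Introduction

Quantile forecasts matter most in the tails, where data are scarce. Lu and Su (2015) carried the jackknife model averaging (JMA) of Hansen and Racine (2012) over to quantile regression (QR), and found its clearest advantage at τ = 0.05. Their stock return forecasts use up to k = 13 coefficients with as few as n = 48 observations, so only nτ = 2.4 observations are expected in the tail. In that case the forecasts based on AIC, BIC and their own criterion QRIC are all violated about a quarter of the time. Their optimality theorem keeps τ fixed and requires k⁴/n → 0. It therefore explains neither this failure nor why the jackknife should be trusted when k exceeds nτ.

Later work allows more regressors, more models and other losses; see Wang et al. (2023), Lee and Shin (2023) and Yu et al. (2025). These results still rest on the convergence of the candidate estimators to pseudo-true values. In extremal QR, Chernozhukov (2005) keeps k fixed, while Tang et al. (2024) treat penalized sparse models with far fewer than nτ relevant regressors.

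The closest work concerns coverage when τ is fixed and k/n has a positive limit. Bai et al. (2021) compute the coverage bias of QR with Gaussian regressors. Gibbs et al. (2025) correct it by leave-one-out adjustments, one of which is additive. For linear programs that must satisfy every sampled constraint, violation probabilities of order k/n are known from Campi and Garatti (2008).

In this paper we treat the case where k/n → 0 but k/(nτ) need not vanish. Under the conditions summarized in the abstract and stated in Section 3, we obtain four results.

First, the unpenalized QR estimator is stable under deletion of observations, whatever the size of k/(nτ).

Second, in the location model with k/(nτ) → γ, its violation rate is asymptotic to

$$\frac{k/n}{1-e^{-k/(n\tau)}}.\tag{1.1}$$

This formula is the same for all the regressor and error distributions that we allow.

Third, leave-one-out cross-validation estimates the final prediction error with vanishing relative error, uniformly in the weights. Hence JMA is optimal, and JMA with a free constant is calibrated.

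Fourth, when one candidate contains all the others, AIC and BIC reproduce its forecast. In the setting of (1.1), so does QRIC computed from all the residuals. Formula (1.1) is close to most of the violation rates that Lu and Su report for these three methods at τ = 0.05.

The main difficulty is stability. The objective is piecewise linear, and when k ≥ nτ it is not uniformly close to its expectation, so population curvature cannot be used. We show that every relevant near-minimizer must almost interpolate about k observations. Otherwise the unused directions could absorb new low observations at no cost. Adding such observations imitates a downward shift of the response, and the optimal value would fall, although it is invariant under shifts. Two nearby fits therefore share most of their interpolated points, and a counting argument shows that they are close. The resampling step is a form of the sprinkling device of percolation theory.

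Section 2 defines the estimators. Section 3 states the results, Section 4 compares (1.1) with the published forecasts, and Section 5 concludes. Appendices A–D contain the proofs.

NOTATION. The Euclidean norm is ‖·‖, and $u_+=\max(u,0)$, $u_-=\max(-u,0)$. The letters c and C denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every D. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 Quantile regression model averaging

### 2.1 Candidate models

Let $\mathcal D_n=\{(y_i,x_i)\}_{i=1}^n$ be IID copies of (y, x). Their law and the level τ may depend on n. Model m = 1, …, M uses a subvector $x_{(m)}\in\mathbb R^{k_m}$ whose first entry is 1. Put $\bar k=\max_m k_m$ and $\rho(u)=\tau u+u_-$. The QR estimator is

$$\hat\theta_m=\arg\min_\theta\sum_{i=1}^n\rho(y_i-x_{i(m)}'\theta),$$

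and $V_m$ denotes the minimum. If $k_m=1$ we take the ⌈nτ⌉th order statistic. We write $\hat\theta_m^{-B}$ for the estimator computed without the observations in B.

Predictions are unchanged by an affine transformation of the regressors, so we normalize $E[x_{(m)}x_{(m)}']=I$. Then $\|\theta\|^2=E(x_{(m)}'\theta)^2$.

### 2.2 Jackknife weighting

For w in the unit simplex $\mathcal W$ and b ∈ ℝ, let $q(x;w,b)=b+\sum_mw_mx_{(m)}'\hat\theta_m$. For a new observation (y, x), the final prediction error and the violation rate are

$$FPE(w,b)=E[\rho(y-q(x;w,b))\mid\mathcal D_n],\qquad VR(w,b)=P(y\le q(x;w,b)\mid\mathcal D_n).$$

We write $FPE_m$ and $VR_m$ for model m alone with b = 0. The jackknife criterion is

$$CV(w,b)=\frac1n\sum_{i=1}^n\rho\Big(y_i-b-\sum_mw_mx_{i(m)}'\hat\theta_m^{-i}\Big).$$

The JMA weight $\hat w$ of Lu and Su minimizes CV(w, 0) over $\mathcal W$. *Calibrated JMA* uses a minimizer $(\tilde w,\tilde b)$ over $\mathcal W\times\mathbb R$. This adds one variable to their linear program.

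## 3 Asymptotic Optimality

### 3.1 Asymptotic properties of the candidate estimators

Let f(·|x) be the density of y given all the regressors. Let $f_m$ and $F_m$ be its density and distribution function given $x_{(m)}$. Our conditions involve a sequence $L=L_n\ge(\log n)^3$, which in the leading case is a power of log n.

**Assumption A.1.** For each m, the nonconstant entries of $x_{(m)}$ have a log-concave joint density.

**Assumption A.2.**

(i) $P(|y|>uL)\le2e^{-u}$ for u > 0.

(ii) f(·|x) is positive, and log f(·|x) is L-Lipschitz.

(iii) $f_m(u|x_{(m)})\ge F_m(u|x_{(m)})/L$ whenever $F_m(u|x_{(m)})\le1/2$.

(iv) For each m and p ∈ [1/n, 1/2], some θ with ‖θ‖ ≤ L² satisfies $p/L\le F_m(x_{(m)}'\theta\,|\,x_{(m)})\le p$ almost surely.

**Assumption A.3.** τ ≤ 1/20 and $M\le n^{O(1)}$. For a sufficiently large universal constant $C_0$, there is $\varepsilon=\varepsilon_n\le L^{-C_0}$ such that

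$$\max\{1/(n\tau),\ \bar k/n\}\le\varepsilon^2.$$

A.1 permits any correlation among the regressors but excludes dummies. A.2(iv) allows a model to misstate tail probabilities by a factor L. A.3 places no bound on $\bar k/(n\tau)$.

For example, A.2 holds in a linear location model with Ey² bounded, logistic or Laplace errors, and regressors that are jointly normal or independent and log-concave. The candidates may omit any regressors, because the residual from the projection of y on $x_{(m)}$ is log-concave and independent of $x_{(m)}$.

Normal errors of fixed variance are also covered in this example. Replace their tails beyond log n standard deviations by exponential tails. The two samples can be coupled to agree w.o.p., and FPE and VR change negligibly.

The exponents C in the theorems are universal, and $C_0$ is chosen so that $L^C\varepsilon^{1/20}\to0$.

**Theorem 3.1.** *Suppose Assumptions A.1–A.3 hold, and let B be a nonrandom set of at most 2εn indices. Then w.o.p., for all m,*

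(i) $L^{-C}(\tau+k_m/n)\le VR_m\le L^{C}(\tau+k_m/n)$;

(ii) $\|\hat\theta_m^{-B}-\hat\theta_m\|\le L^C\varepsilon^{1/10}$.

Thus a model with $k_m$ much larger than nτ misses the nominal level by a wide margin, but does so stably. The next theorem gives the exact limits when $k_m$ and nτ are comparable. It concerns one model and needs more structure.

**Assumption A.4.**

(i) $y=x_{(m)}'\theta_0+e$, where e and the nonconstant entries of $x_{(m)}$ are mutually independent, possibly after an affine transformation of the regressors.

(ii) The distribution function F of e is log-concave. With $q_\tau=F^{-1}(\tau)$ and $\sigma_\tau=\tau/F'(q_\tau)$, we have $F(q_\tau+\sigma_\tau u)/\tau\to e^u$ for every u.

(iii) L is a power of log n, $n^{\kappa}\le n\tau\le n^{1-\kappa}$ for some κ > 0, and $k_m/(n\tau)\to\gamma\in(0,\infty)$.

Part (ii) holds for normal, logistic and Laplace errors. Under A.4 we take $\varepsilon=n^{-\kappa/100}$. Let $FPE^*=E\rho(e-q_\tau)$ be the error of the true conditional quantile given $x_{(m)}$.

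**Theorem 3.2.** *Suppose model m satisfies Assumptions A.1, A.2 and A.4. Then*

$$\frac{VR_m}{\tau}\xrightarrow{p}\frac{\gamma}{1-e^{-\gamma}},\qquad\frac{FPE_m-FPE^*}{\tau\sigma_\tau}\xrightarrow{p}\log\frac{e^\gamma-1}{\gamma}.$$

*The squared norm of the error in the slopes, divided by $\sigma_\tau^2$, converges in probability to $2\{1-\gamma/(e^\gamma-1)\}$.*

The estimator is therefore inconsistent on the natural scale $\sigma_\tau$ of the tail. For small γ the violation rate is about τ + k/(2n), which agrees with the small-τ limit of the expansion of Bai et al. (2021). For large γ it is about k/n.

A fit on a fraction (K − 1)/K of the sample has γ replaced by γK/(K − 1). So the fits evaluated by K-fold cross-validation with fixed K have a different limiting violation rate from the full-sample fit.

### 3.2 Asymptotic optimality of jackknife model averaging

**Theorem 3.3.** *Suppose Assumptions A.1–A.3 hold. Then w.o.p.*

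(i) $\displaystyle\sup_{w\in\mathcal W,\,b\in\mathbb R}\Big|\frac{CV(w,b)}{FPE(w,b)}-1\Big|\le L^C\varepsilon^{1/10}$;

(ii) *both* $\displaystyle\frac{FPE(\hat w,0)}{\inf_wFPE(w,0)}$ *and* $\displaystyle\frac{FPE(\tilde w,\tilde b)}{\inf_{w,b}FPE(w,b)}$ *are at most* $1+L^C\varepsilon^{1/10}$;

(iii) $|VR(\tilde w,\tilde b)/\tau-1|\le L^C\varepsilon^{1/20}$.

The benchmark in (ii) is the best average of the full-sample fits. Part (iii) controls the relative error of the violation rate, which is what matters when τ → 0. That rate is conditional on the sample and averaged over the new x.

The rate in (ii) is important, because for light tails the irreducible error FPE* is of larger order than the excess error $\tau\sigma_\tau$ in Theorem 3.2. If the largest candidate satisfies A.4, the infimum is at most $L^C\tau$. JMA then exceeds it by only $o_P(\tau\sigma_\tau)$.

### 3.3 Information criteria

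AIC and BIC averaging use weights proportional to $\exp(-IC_m/2)$, where $IC_m=2n\log(V_m/n)+\lambda k_m$ with λ = 2 and λ = log n, respectively.

QRIC minimizes the in-sample loss of the average plus a penalty proportional to $\tilde F^{-1}(\tau+h)-\tilde F^{-1}(\tau-h)$. We take $\tilde F$ to be the empirical distribution of all n residuals of the largest model, including those equal to zero. We assume h = o(τ). This holds for the bandwidth used by Lu and Su, which is of order $\tau(n\tau)^{-1/5}$.

**Theorem 3.4.** *Suppose Assumptions A.1–A.3 hold and model M contains all the others.*

(i) *W.o.p. the coefficient vector produced by AIC or BIC, by averaging or by selection, is within $L^C\varepsilon^{1/10}$ of $\hat\theta_M$.*

(ii) *If model M also satisfies A.4, the QRIC penalty is zero with probability tending to one. The AIC, BIC and QRIC forecasts then all obey the two displayed limits of Theorem 3.2.*

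These conclusions hold even if none of the regressors has any predictive value.

## 4 An Empirical Comparison

Table 1 sets (1.1), with k = 13 and τ = 0.05, beside the violation rates for stock returns in Table 3 of the 2014 working paper version of Lu and Su. No parameter is fitted.

Table 1: Violation rates of averaged forecasts

| n | 48 | 60 | 72 | 96 | 120 | 144 | 180 |
|---|---|---|---|---|---|---|---|
| Formula (1.1) | 0.272 | 0.220 | 0.186 | 0.145 | 0.122 | 0.108 | 0.095 |
| AIC | 0.251 | 0.258 | 0.212 | 0.155 | 0.130 | 0.097 | 0.053 |
| BIC | 0.248 | 0.258 | 0.203 | 0.155 | 0.132 | 0.095 | 0.053 |
| QRIC | 0.253 | 0.266 | 0.217 | 0.142 | 0.130 | 0.097 | 0.051 |

The three criteria nearly coincide, as Theorem 3.4 suggests. The formula tracks them except in the longest window. These samples are small and serially dependent, so the comparison is only illustrative.

## 5 Concluding Remarks

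Under our conditions, the validity of the jackknife in the tail does not require consistent candidate estimators. It holds when nτ and n/k are each large, whatever the ratio of k to nτ. We have not optimized the exponents. Heavy tails, discrete regressors, dependent data and bounded nτ are outside our results.

# APPENDIX

We write A ≺ A′ if $|A|\le L^CA'$ for large n, with C not depending on $C_0$. Only finitely many such exponents occur. We fix $C_0$ last, so that each positive power of ε used below dominates all of these powers of L. Put

$$t=\varepsilon^{1/10}.$$

All probability bounds are uniform over models and index sets, so polynomially many events that hold w.o.p. may be intersected. We use three sets of facts about a model with normalized regressor $x\in\mathbb R^k$. Let ι = Ex = (1, 0, …, 0)′.

**(F1) Log-concave regressors.** For a unit vector v and u > 0,

$$P(|x'v|>u)\le Ce^{-cu},\qquad P(|x'v|\le u)\le Cu,\qquad P(x'v\ge\iota'v)\ge1/e.$$

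See Lovász and Vempala (2007, Section 5). If Γ is an orthogonal projection of rank d with Γι = 0, then $P(\|\Gamma x\|^2\le cd)\le e^{-c\sqrt d}$ (Paouris, 2012).

**(F2) Conditional laws.** A.2(ii) is preserved under mixing, so it holds for every $f_m$. Integrating it gives, for u ≥ 0,

$$F(s+u|x)\le e^{Lu}F(s|x),\qquad1-F(s+u|x)\ge e^{-Lu}\{1-F(s|x)\}.$$

In particular f ≤ L min(F, 1 − F).

**(F3) Counting.** Let Z be the number of observations $(x_i,y_i)$ in a half-space, and let μ = EZ. By the relative Vapnik–Chervonenkis inequalities, with probability at least $1-e^{-L}$ all half-spaces satisfy

$$|Z-\mu|\le C(\sqrt{\mu dL}+dL)\qquad\text{with }d=k.$$

We also need a conditional version. Let the $x_j$ be fixed with $\|x_j\|\le n$, and let the $y_j$ be independent with densities at most L. The same bound then holds for $Z=\#\{j:y_j\le x_j'\theta\}$, uniformly over ‖θ‖ ≤ n in a union of at most $n^d$ affine spaces of dimension at most d, where d ≥ 1. To see this, apply Bernstein's inequality on an $n^{-4}$-net, with the thresholds moved by $\pm n^{-3}$, and use monotonicity.

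## A Proof of Theorem 3.1

Fix a model and drop its index. Put N = nτ + k and $r_i(\theta)=y_i-x_i'\theta$. Let VR(θ) = P(y ≤ x′θ), and let

$$Q(\theta)=\sum_i\rho(r_i(\theta))=n\tau(\bar y-\bar x'\theta)+\sum_ir_i(\theta)_-,\qquad V=\min Q.\tag{A.1}$$

A subscript S refers to the subsample S. Lemmas A.1–A.5 apply equally to a fixed subsample of size at least n/2.

Almost surely any k of the $x_i$ are linearly independent, and no θ has more than k zero residuals. For k ≥ 2 the minimizer is almost surely unique. Indeed, an edge of minimizers would have a direction v orthogonal to k − 1 of the $x_i$, with $\sum\psi_jx_j'v=0$ over the other indices and $\psi_j\in\{\tau,\tau-1\}$. This has probability zero.

By linear programming duality there is a unique $a\in[\tau-1,\tau]^n$ with $\sum a_ix_i=0$ and $a_ir_i(\hat\theta)=\rho(r_i(\hat\theta))$. Since $\sum a_i=0$, at most nτ residuals are negative and $\sum|a_i|\le2n\tau$. Also $V=\sum a_ir_i(\theta)$ for every θ, and $a_ir\le\rho(r)$ for every r. Hence

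$$0\le V-V_S\le\sum_{i\notin S}a_ir_i(\hat\theta_S).\tag{A.2}$$

Call an estimator $\tilde\theta$ *regular* if it has the following two properties.

- **(R1)** W.o.p. $\|\tilde\theta\|\prec1$ and at most (1 + o(1))nτ residuals are negative.
- **(R2)** Condition on the regressors, on $\tilde\theta$ and on the signs of the residuals. The $y_j$ with nonzero residual are then independent, each with law $F(\cdot|x_j)$ restricted to the appropriate side of $x_j'\tilde\theta$.

Property (R2) holds for the QR estimator of the model or of a submodel. It also holds for the minimizer of Q plus a fixed strictly convex quadratic. The reason is the one behind the finite-sample density of Koenker and Bassett (1978). A sign pattern with zero set H determines a candidate solution that depends only on the regressors and $(y_j)_{j\in H}$. The pattern occurs exactly when the candidate satisfies the optimality conditions for that pattern and each remaining $y_j$ lies on its prescribed side. Those optimality conditions do not involve the remaining $y_j$.

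**Lemma A.1.** (i) *With probability $1-e^{-cL}$,*

$$\max_i|y_i|\le L^2,\quad\max_i\|x_i\|\prec\sqrt k,\quad\|\bar x-\iota\|+|\bar y-Ey|\prec\varepsilon,\quad V\le2n\tau L^2,$$

*and $Q(\theta)\ge n\tau(c\|\theta\|-L^2)$ for all θ. In particular $\|\hat\theta\|\prec1$, and $\hat\theta$ is regular.*

(ii) *Let $\tilde\theta$ be regular and $\tilde\pi_j=F(x_j'\tilde\theta|x_j)$. Then w.o.p.*

$$nVR(\tilde\theta)+\sum_j\tilde\pi_j\prec N,\qquad\sum_j\tilde\pi_j\le(\tau+o(1))n,\qquad\#\{j:0<|r_j(\tilde\theta)|\le2t\}\prec tN.$$

**Proof.** (i) The first three bounds follow from A.2(i), (F1) and Bernstein's inequality. The fourth follows by evaluating Q at −L²ι. By (F1) and (F3), for every θ at least half the observations have $|x_i'\theta|\ge c\|\theta\|$. The last bound follows because ρ(r) ≥ τ|r|.

(ii) At most (1 + o(1))nτ + k residuals are nonpositive, so the two versions of (F3) give the first two bounds. Let u ≤ 1/L. By (R2) and (F2), a negative residual lies in [−u, 0) with conditional probability at most Lu. A positive residual lies in (0, u] with conditional probability at most

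$$\min\{2Lu\tilde\pi_j/(1-\tilde\pi_j),\ Lu\}\le4Lu\tilde\pi_j.$$

Take u = 2t and apply Chernoff's bound. ■

**Lemma A.2.** *W.o.p. V is within $L^C\sqrt{n\tau}$ of a nonrandom number.*

**Proof.** Let Z = min(V, n²), and let $Z_i'$ be its value when observation i is replaced by an independent copy. Losses are nonnegative, so (A.2) gives

$$(Z-Z_i')_+\le D_i:=\min\{n^2,\ |a_ir_i(\hat\theta^{-i})|\}.$$

Theorems 2 and 4 of Boucheron et al. (2005) imply that under such a bound, for q ≥ 2,

$$\|Z-EZ\|_{L^q}\le Cq\,\big\|(\textstyle\sum_iD_i^2)^{1/2}\big\|_{L^q}.$$

Observation i is independent of $\hat\theta^{-i}$. Thus, with probability $1-e^{-cL}$, all the $r_i(\hat\theta^{-i})$ are ≺ 1, and $\sum D_i^2\prec\sum|a_i|\le2n\tau$. Take $q=(\log n)^{3/2}$. The exceptional event contributes at most $n^3e^{-cL/q}=o(1)$ to the norm. Markov's inequality gives the claim with failure probability $e^{-q}+e^{-cL}$. ■

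The next lemma uses a subspace to move the fit below a small number of low observations while disturbing little else. Here P denotes the law of (x, y).

**Lemma A.3.** *Let $(x_i,y_i)$, i ∈ B, be at most n independent draws from a law R ≤ 3P. Fix θ with ‖θ‖ ≺ 1, a subspace $\mathcal E$ of dimension d ≥ L³, and at most n vectors u of norm ≺ √k. Let η ∈ (0, 1] and*

$$\nu\ge\max\{1,\ |B|\,R(y\le x'\theta+\eta)\}.$$

*If $L^C\sqrt{k\nu}\le\eta d$ for a large enough C, then w.o.p. there is $v\in\mathcal E$ such that ι′v = 0, ‖v‖ ≤ 1, |u′v| ≤ η for each given u, and $r_i(\theta+v)\ge0$ for all i ∈ B.*

**Proof.** Let $I_i=1\{r_i(\theta)\le\eta\}$. Let Γ project onto the vectors of $\mathcal E$ orthogonal to ι and to $E_R[I_ix_i]$. Its rank is at least d − 2. Put $g=\sum_iI_i\Gamma x_i$, a sum of independent centered vectors.

For a fixed vector z, truncate $z'\Gamma x_i$ at L‖z‖. Bernstein's inequality then gives |z′g| ≺ ‖z‖√ν w.o.p. Apply this to the coordinate vectors and to the given vectors u. Apply it also to $z=x_i$, with the ith summand of g left out. We obtain

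$$\|g\|+|u'g|+\big|x_i'g-I_i\|\Gamma x_i\|^2\big|\prec\sqrt{k\nu}.$$

By (F1), w.o.p. $\|\Gamma x_i\|^2\ge cd$ for all i, and $\max_i|r_i(\theta)|+1\le cK$ for a nonrandom K ≺ 1. Take v = −Kg/d. Then ‖v‖ and each |u′v| are at most η, and

$$r_i(\theta+v)\ge r_i(\theta)+cKI_i-\eta\ge0.\qquad■$$

**Lemma A.4.** *W.o.p. there is a half-space of x-values, of probability at least 1/e, on which $F(x'\hat\theta|x)\ge L^{-C}N/n$ almost everywhere.*

**Proof.** Take $\theta^\circ$ from A.2(iv) with $p=N/(nL^{C_1})$, where $C_1$ is a large constant. We claim that w.o.p. some $\theta^\dagger$ satisfies

$$\iota'\theta^\dagger=\iota'\theta^\circ,\qquad\|\theta^\dagger\|\prec1,\qquad\sum_ir_i(\theta^\dagger)_-\le n\tau/(2L).$$

If k ≤ nτ, take $\theta^\dagger=\theta^\circ$. It has at most $2np\le4n\tau L^{-C_1}$ negative residuals, each of size at most 2L³. If k > nτ, apply Lemma A.3 to the whole sample with $\theta=\theta^\circ$, $\mathcal E=\mathbb R^k$, η = 1/L and $\nu=3np\le6kL^{-C_1}$, and put $\theta^\dagger=\theta^\circ+v$.

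By (A.1),

$$n\tau(\bar y-\bar x'\hat\theta)\le V\le Q(\theta^\dagger)\le n\tau\{\bar y-\bar x'\theta^\dagger+1/(2L)\}.$$

Since $\|\bar x-\iota\|\prec\varepsilon$, we get $\iota'(\hat\theta-\theta^\circ)\ge-1/L$. By (F1), the half-space $\{x:x'(\hat\theta-\theta^\circ)\ge-1/L\}$ has probability at least 1/e. On it, $F(x'\hat\theta|x)\ge p/(eL)$ by (F2). ■

Lemmas A.1(ii) and A.4 prove part (i) of the theorem. The next lemma is the central step for part (ii).

**Lemma A.5.** *W.o.p., every θ such that*

$$\|\theta\|\prec1,\qquad VR(\theta)\prec N/n,\qquad Q(\theta)\le V+\varepsilon^{3/4}n\tau$$

*has at least k − tN residuals in [−t, t].*

**Proof.** Let $s=\varepsilon^{1/2}$, and let $P_s$ be the law of (x, y − s). By (F2), $e^{-Ls}P\le P_s\le e^{Ls}P$. Hence

$$P_s=(1-\alpha)P+\alpha R,\qquad\alpha=1-e^{-Ls},$$

for a probability law $R\le(1+e^{Ls})P\le3P$. Independently replace each observation, with probability α, by a draw from R. The new sample, marked by a star, is IID from $P_s$.

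The model contains an intercept, so V* has the same law as V. Lemma A.2 gives, w.o.p.,

$$|V^*-V|\prec\sqrt{n\tau}\le\varepsilon n\tau.\tag{A.3}$$

Suppose the original sample has a θ that violates the lemma, and choose one measurably. Condition on that sample and on the set B of replaced indices. W.o.p. |B| ≺ sn. Let $\mathcal E$ be the orthogonal complement of the vectors

$$\{x_j:|r_j(\theta)|\le t\}\qquad\text{and}\qquad\sum_{j\notin B:\ r_j(\theta)<-t}x_j.$$

Its dimension is at least tN − 1. Apply Lemma A.3 to the new observations, with η = t, with ν ≺ sN, and with the original $x_j$ as the vectors u. Its condition holds because $\sqrt{k\nu}\prec\varepsilon^{1/4}N$, whereas $\eta d\ge\varepsilon^{1/5}N/2$.

At θ + v, no new observation has a negative residual. The retained residuals in [−t, t] do not move. The other retained residuals keep their signs, and the sum of those below −t is unchanged. So the sum of negative parts in (A.1) does not increase.

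Moreover ι′v = 0, both $\bar x$ and $\bar x^*$ are within $L^C\varepsilon$ of ι, and $|\bar y^*-\bar y+s|\prec\varepsilon$. Therefore

$$V^*\le Q^*(\theta+v)\le V+n\tau(\varepsilon^{3/4}-\varepsilon^{1/2}+L^C\varepsilon).$$

This contradicts (A.3). Hence a violating θ exists only with negligible probability. ■

**Lemma A.6.** *Let S be a fixed set of at least (1 − 2ε)n indices, and let $\tilde\theta$ be a regular estimator computed from the whole sample. Then w.o.p.*

$$Q_S(\tilde\theta)\le V_S+\varepsilon^{3/4}|S|\tau\quad\Longrightarrow\quad\|\tilde\theta-\hat\theta_S\|\prec t.$$

**Proof.** All indices below lie in S. Let $r_j,\pi_j$ be the residuals and the values $F(x_j'\hat\theta_S|x_j)$ for $\hat\theta_S$. Let $\tilde r_j,\tilde\pi_j$ be the same quantities for $\tilde\theta$.

*Step 1: few signs differ.* Using the dual vector of the subsample,

$$Q_S(\tilde\theta)-V_S=\sum_j\{\rho(\tilde r_j)-a_j\tilde r_j\}\ge\sum_{j:\ r_j\tilde r_j<0}|\tilde r_j|.$$

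By Lemma A.1(ii), the number of j with $r_j\tilde r_j<0$ is $\prec tN+\varepsilon^{3/4}N/t\prec tN$.

The midpoint of the two estimators satisfies the conditions of Lemma A.5. Here we use the convexity of $Q_S$ and the fact that its violation rate is at most the sum of theirs. So at least k − tN indices have $|r_j+\tilde r_j|\le2t$. For each of them, either $r_j\tilde r_j<0$, or both residuals lie in [−2t, 2t].

Another use of Lemma A.1(ii) shows that $r_j=\tilde r_j=0$ for at least k − d indices, where d is a nonrandom integer with 1 ≤ d ≺ tN. Each estimator has at most k zero residuals. Hence the number of j for which the two signs in {−, 0, +} differ is ≺ tN.

*Step 2: fitted probabilities are close.* Condition as in (R2) for $\hat\theta_S$. By Step 1, $\tilde\theta$ lies in one of the spaces

$$\{\theta:r_j(\theta)=0\text{ for }j\in H\},$$

where H consists of at least k − d zeros of $\hat\theta_S$. There are at most $n^d$ such spaces. Each has dimension at most d and is fixed by the conditioning.

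The $y_j$ with $r_j>0$ are conditionally independent, with densities at most L by (F2). Apply the conditional version of (F3) to them. Since it is uniform in θ, we may evaluate it at $\tilde\theta$. The count there is ≺ tN, so the corresponding mean satisfies

$$\sum_{j:\ r_j>0}\frac{(\tilde\pi_j-\pi_j)_+}{1-\pi_j}\prec tN.$$

Exchanging the roles of the two estimators gives

$$\sum_{j:\ r_j>0,\ \tilde r_j>0}|\tilde\pi_j-\pi_j|\prec tN.\tag{A.4}$$

*Step 3: coefficients are close.* Put $\Delta=\tilde\theta-\hat\theta_S$. By Lemma A.4 and (F3), at least (1/e − o(1))n indices have $\pi_j\ge L^{-C}N/n$. Discard three groups, whose sizes we give up to o(n):

- those with $\pi_j>1/3$, at most 3τn by Lemma A.1(ii);
- those with $r_j\le0$ or $\tilde r_j\le0$, at most 2τn;
- those with $|x_j'\Delta|<c\|\Delta\|$, at most 0.01n for small c, by (F1) and (F3).

Since τ ≤ 1/20, at least n/10 indices remain. For each of them, (F2) and A.2(iii) show that $f(\cdot|x_j)\ge\pi_j/(2L)$ within distance 1/(3L) of $x_j'\hat\theta_S$. Thus the left side of (A.4) is at least $L^{-C}N\min(\|\Delta\|,1)$. It follows that ‖Δ‖ ≺ t. ■

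**Proof of part (ii).** Let S be the complement of B. The $|a_i|$ are exchangeable, lie in [0, 1] and sum to at most 2nτ. Chernoff's bound for sampling without replacement gives $\sum_{i\in B}|a_i|\prec\varepsilon n\tau$ w.o.p. By independence, $r_i(\hat\theta_S)\prec1$ for i ∈ B. So (A.2) yields

$$Q_S(\hat\theta)-V_S\le V-V_S\prec\varepsilon n\tau.$$

Apply Lemma A.6 with $\tilde\theta=\hat\theta$. ■

## B Proof of Theorem 3.2

We first solve the problem for Gaussian regressors and then transfer the solution by Lindeberg's method. The use of a ridge penalty to keep individual coefficients small follows the universality literature; see Han and Shen (2023) and Montanari and Saeed (2022). Lemma A.6 is what allows us to remove the penalty.

Put T = nτ, x = (1, z′)′ and $\theta_\tau=\theta_0+q_\tau\iota$. By A.2, $1/L\le\sigma_\tau\le L$ and $\|\theta_\tau\|\prec1$. Write

$$\xi_i=(e_i-q_\tau)/\sigma_\tau,\qquad\theta=\theta_\tau+\sigma_\tau(b,\beta')',\qquad F_\tau(u)=P(\xi_i\le u)/\tau.$$

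Then $F_\tau(u)\to e^u$. Also $F_\tau(u)\le e^u$, because the concave function $\log F_\tau$ has value 0 and slope 1 at zero. By (A.1),

$$\frac{Q(\theta)}{T\sigma_\tau}=\bar\xi-\bar z'\beta+G(b,\beta),\qquad G(b,\beta)=-b+\frac1T\sum_i(b+z_i'\beta-\xi_i)_+.$$

Here $\bar z'\beta\prec\varepsilon$ whenever ‖θ‖ ≺ 1. Define $\Lambda(\mu)=\mu/(1-e^{-\mu})$, abbreviate Λ = Λ(γ), and set

$$s_*^2=2(1+\gamma-\Lambda),\qquad b_*=\log\Lambda-s_*^2/2,\qquad G_*=1-\log\Lambda.$$

Note that $\Lambda-\gamma=\Lambda e^{-\gamma}=\gamma/(e^\gamma-1)$.

Fix η ∈ (0, 1), and put $R=|b_*|+s_*+2$ and $\delta=T^{-2/5}$. Consider the sets

$$D_1=\{b=b_*,\ \|\beta\|\le s_*,\ \|\beta\|_\infty\le\delta\},$$

$$D_2=\{|b|\le R,\ \|\beta\|\le R,\ |b-b_*|+\big|\|\beta\|-s_*\big|\ge\eta,\ \|\beta\|_\infty\le\delta\}.$$

Steps 1 and 2 show that, for some c(η) > 0,

$$\min_{D_1}G\le G_*+o_P(1),\qquad\min_{D_2}G\ge G_*+c(\eta)-o_P(1).\tag{B.1}$$

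*Step 1: Gaussian regressors.* We use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). Let Z, g and h have independent standard normal entries. Over compact sets, and for continuous ψ, put

$$A=\min_\beta\max_p\{p'Z\beta+\psi(\beta,p)\},\qquad A'=\min_\beta\max_p\{\|\beta\|g'p+\|p\|h'\beta+\psi(\beta,p)\}.$$

Then P(A < u) ≤ 2P(A′ ≤ u). If the sets are convex and ψ is convex-concave, then also P(A > u) ≤ 2P(A′ ≥ u).

We apply this given the $\xi_i$, writing the sum in G as a maximum over $p\in[0,1]^n$. Since G + b increases in b, a finite grid of values of b suffices. With s = ‖β‖ and $W_i=b+sg_i-\xi_i$, the auxiliary objective is at least

$$-b+T^{-1}\max_{p\in[0,1]^n}\{p'W-s\|h\|\|p\|\},\tag{B.2}$$

with equality at β = −sh/‖h‖.

We have $\|h\|^2/T\to\gamma$ in probability. Also $\tau^{-1}P(W_i>u)\to e^{b+s^2/2-u}$, and the limit is an upper bound. So for any fixed Lipschitz function ω that vanishes on (−∞, 0], Chebyshev's inequality gives

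$$T^{-1}\sum_i\omega(W_i)\xrightarrow{p}e^{b+s^2/2}\int_0^\infty\omega'(u)e^{-u}\,du.\tag{B.3}$$

For convex ω the convergence is uniform on compact sets of (b, s).

For the lower bound, take μ > 0 and use $s\|h\|\|p\|\le\mu\|p\|^2/2+s^2\|h\|^2/(2\mu)$. Apply (B.3) with $\omega(u)=\max_{0\le p\le1}(pu-\mu p^2/2)$. In the limit, (B.2) is at least

$$\Psi_\mu(b,s)=-b+\frac{e^{b+s^2/2}}{\Lambda(\mu)}-\frac{\gamma s^2}{2\mu}\ \ge\ 1-\log\Lambda(\mu)+\frac{s^2}2\Big(1-\frac\gamma\mu\Big).$$

The inequality is $e^u\ge1+u$. At μ = γ the right side equals $G_*$, and its derivative in μ is $(s^2-s_*^2)/(2\gamma)$. If $s\ne s_*$, some μ therefore gives $\Psi_\mu>G_*$. If $s=s_*$ and $b\ne b_*$, the inequality is strict at μ = γ. By compactness, finitely many values of μ give the second half of (B.1).

For the upper bound take $(b,s)=(b_*,s_*)$ and μ < γ. We have

$$p'W\le\sum_i(W_i-\mu)_++\|p\|\Big\{\sum_i\min((W_i)_+,\mu)^2\Big\}^{1/2}.$$

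By (B.3), the sum in braces divided by T tends to $2\Lambda\{1-(1+\mu)e^{-\mu}\}$. This is strictly less than its value $\gamma s_*^2$ at μ = γ. Hence (B.2) is at most $-b_*+\Lambda e^{-\mu}+o_P(1)$, and $-b_*+\Lambda e^{-\mu}\to G_*$ as μ ↑ γ. Thus

$$\min_{\|\beta\|\le s_*}G(b_*,\beta)\le G_*+o_P(1).$$

By rotation invariance, the minimizer of least norm has a uniformly distributed direction. Its coordinates are therefore $\prec k^{-1/2}$ w.o.p., which proves the first half of (B.1).

*Step 2: general regressors.* Let D be $D_1$ or $D_2$, and now put $W_i=b+z_i'\beta-\xi_i$. Suppose each entry of $z_i$ has either its original law or the standard normal law. On D, independence and (F1) give

$$P(W_i\ge-1)\le\tau e^{b+1}Ee^{z_i'\beta}\le C\tau.\tag{B.4}$$

Choose a smooth ω with $u_+\le\omega(u)\le(u+L^{-2})_+$ whose first three derivatives are ≺ 1. Summing over an $n^{-3}$-net of D, define

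$$\Phi=-\frac1{TL}\log\sum_{(b,\beta)}\exp\Big\{LTb-L\sum_i\omega(W_i)\Big\}.$$

The logarithm of the size of the net is O(k log n) = o(TL). By (B.4) and (F3), $\#\{i:W_i\ge-1\}=O(TL)$ uniformly on D. Hence $\Phi=\min_DG+o_P(1)$.

Let ⟨·⟩ denote the average over the net with weights proportional to the summands. Let χ be a bounded function with three bounded derivatives. Direct differentiation gives

$$\big|\partial^3\chi(\Phi)/\partial z_{il}^3\big|\prec\delta^3T^{-1}\langle1\{W_i\ge-1\}\rangle.$$

The factor $e^{-L\omega(W_i)}$ equals one where $W_i<-1$ and is at most one elsewhere. Removing it from the weights can only increase the last average, and it makes the weights independent of observation i. As in (B.4), the expected average is then at most $C\tau e^{\delta|u|}$ when $z_{il}$ is fixed at u.

Replace the entries $z_{il}$ by standard normal variables one at a time. The first two moments match. By Taylor's theorem, the total change in Eχ(Φ) is

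$$\prec nk\,\delta^3T^{-1}\tau=k\delta^3=O(T^{-1/5}).$$

Thus (B.1) holds for the original regressors.

*Step 3: a ridge estimator.* Let $\tilde\theta$ minimize $Q(\theta)+\varepsilon T\|\theta-\theta_\tau\|^2$. Let $\theta^{(l)}$ minimize the same function subject to $\beta_l=0$. At either point, Q is at most $Q(\theta_\tau)\prec T$ w.o.p. By Lemma A.1(i), both have norm ≺ 1.

The first-order condition for the intercept shows that their subgradient vectors $a\in[\tau-1,\tau]^n$ satisfy $\sum a_i\prec\varepsilon T$. Hence $\tilde\theta$ is regular, and $\sum a_i^2\le\sum|a_i|\le3T$ in both cases.

The vector $a^{(l)}$ belonging to $\theta^{(l)}$ is independent of $(z_{il})_{i\le n}$. Strong convexity at $\theta^{(l)}$ and Bernstein's inequality give

$$\varepsilon T\sigma_\tau|\tilde\beta_l|\le\Big|\sum_ia_i^{(l)}z_{il}\Big|\prec\sqrt T.$$

Since $\varepsilon\ge T^{-1/100}$, we have $\|\tilde\beta\|_\infty\le\delta$ w.o.p.

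For every θ with ‖θ‖ ≺ 1,

$$Q(\tilde\theta)\le Q(\theta)+L^C\varepsilon T.\tag{B.5}$$

By (B.1), $G(\tilde b,\tilde\beta)\le G_*+o_P(1)$. By convexity, the same bound holds on the segment joining $(\tilde b,\tilde\beta)$ to a minimizer over $D_1$. If $|\tilde b-b_*|+|\|\tilde\beta\|-s_*|\ge\eta$, that segment meets $D_2$, contrary to (B.1). Hence $\tilde b\to b_*$ and $\|\tilde\beta\|\to s_*$ in probability.

*Step 4: removing the penalty.* By (B.5) and Lemma A.6, $\|\hat\theta-\tilde\theta\|\prec t$. Therefore, in probability,

$$\hat b\to b_*,\qquad\|\hat\beta\|\to s_*,\qquad\|\hat\beta\|_\infty\to0.$$

This proves the claim about the slopes. For a new z, the central limit theorem shows that $z'\hat\beta$ is asymptotically $N(0,s_*^2)$ given the sample, and $E[e^{2z'\hat\beta}|\mathcal D_n]=O_P(1)$. Since $F_\tau(u)\le e^u$, uniform integrability gives

$$VR/\tau=E[F_\tau(\hat b+z'\hat\beta)\mid\mathcal D_n]\xrightarrow{p}e^{b_*+s_*^2/2}=\Lambda.$$

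In the same way,

$$\frac{FPE-FPE^*}{\tau\sigma_\tau}=-\hat b+\int_0^\infty\big\{E[F_\tau(\hat b+z'\hat\beta-u)\mid\mathcal D_n]-F_\tau(-u)\big\}\,du\xrightarrow{p}-b_*+\Lambda-1.$$

The limit equals $\gamma-\log\Lambda=\log\{(e^\gamma-1)/\gamma\}$. ■

## C Proof of Theorem 3.3

(i) If |b| > n, then w.o.p. both CV and FPE are within $L^C$ of ρ(−b) ≥ nτ, which suffices. So assume |b| ≤ n.

We use two comparisons. First, for |u| ≤ 1/L,

$$|\rho(r+u)-\rho(r)|\le|u|\{\tau+2L\rho(r-2/L)\}.\tag{C.1}$$

This follows by treating r > 1/L and r ≤ 1/L separately.

Second, suppose two predictors differ by at most η at every x. By A.2(ii) and a change of variable, their risks have ratio between $e^{-L\eta}$ and $e^{L\eta}$, and so do their violation rates. Every risk is at least τ/(4L), because f ≤ L. By the Cauchy–Schwarz inequality we may therefore ignore a set of x of negligible probability, provided the difference of the predictors has second moment ≺ 1.

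Partition the sample into blocks of sizes between εn and 2εn. Fix a block B and condition on the other observations. Put

$$q^B(x;w,b)=b+\sum_mw_mx_{(m)}'\hat\theta_m^{-B}.$$

Let H(w, b) be the risk of this predictor and Ĥ(w, b) its average loss on B. We have τ(1 + |b|) ≺ H(w, b). Outside one set of negligible probability, |y| and all the $|x_{(m)}'\hat\theta_m^{-B}|$ are ≺ 1, so the loss is ≺ 1 + |b|.

Consider the pairs (w°, b°) in which the entries of w° are multiples of 1/K, with $K=\lceil L^Ct^{-2}\rceil$, and b° ∈ [−n, n] is a multiple of t. Include also their shifts (w°, b° + 2/L). The logarithm of the number of pairs is $\prec t^{-2}$. Truncation and Bernstein's inequality give w.o.p., for all these pairs,

$$|\hat H/H-1|\prec(t^2\varepsilon n\tau)^{-1/2}\le\varepsilon^{2/5}.\tag{C.2}$$

We pass to a general w by Maurey's sampling argument. Draw K indices independently from w and let w° be their frequencies. By Hoeffding's inequality, at each x outside the exceptional set, the predictors $q^B$ for w and w° differ by more than t with probability at most $2e^{-L}$. Hence some realization w° makes them differ by at most t at every $x_i$, i ∈ B, and outside a set of x of negligible probability. Choose b° within t of b.

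For i ∈ B, Theorem 3.1(ii) gives $\|\hat\theta_m^{-i}-\hat\theta_m^{-B}\|\prec t$. This difference is independent of $x_i$. By (F1), w.o.p.

$$\max_{m}\max_{i\in B}|x_{i(m)}'(\hat\theta_m^{-i}-\hat\theta_m^{-B})|\prec t.$$

By (C.1) and (C.2), the average leave-one-out loss on B at (w, b) equals H(w°, b°) up to a relative error ≺ t.

For a new x, Theorem 3.1(ii) and (F1) also give $\max_m|x_{(m)}'(\hat\theta_m-\hat\theta_m^{-B})|\prec t$ outside a set of negligible probability. So FPE(w, b) equals H(w°, b°) up to a relative error ≺ t. Averaging over the blocks proves (i).

(ii) This follows from (i) and the definitions of the minimizers.

(iii) Let $\widehat{VR}^{<}(w,b)$ and $\widehat{VR}^{\le}(w,b)$ be the fractions of negative and of nonpositive leave-one-out residuals. The function b ↦ CV(w, b) is convex, with left derivative $\widehat{VR}^{<}-\tau$ and right derivative $\widehat{VR}^{\le}-\tau$. The derivative of FPE is VR − τ.

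For |b| ≺ 1 we have FPE ≺ τ + VR. Moving b by √t changes FPE and VR by factors of at most $e^{L\sqrt t}$. Comparing difference quotients with step √t and using (i), we obtain

$$|\widehat{VR}^{<}-VR|+|\widehat{VR}^{\le}-VR|\prec\sqrt t\,(\tau+VR).\tag{C.3}$$

The minimizer $\tilde b$ is a sample τ-quantile of the leave-one-out residuals at $(\tilde w,0)$. Hence $\tilde b\prec1$, and $\widehat{VR}^{<}\le\tau\le\widehat{VR}^{\le}$ at $(\tilde w,\tilde b)$. Now (C.3) gives (iii). ■

## D Proof of Theorem 3.4

(i) Regard each $\hat\theta_m$ as an estimator in model M. It is regular. If $V_m\le V_M+\varepsilon^{3/4}n\tau$, Lemma A.6 gives $\|\hat\theta_m-\hat\theta_M\|\prec t$. Otherwise, since $V_M\le2n\tau L^2$,

$$IC_m-IC_M\ge2n\log\{1+\varepsilon^{3/4}/(2L^2)\}-\varepsilon^2n\log n\ge2\varepsilon n.$$

Such a model is not selected, and its averaging weight is at most $e^{-\varepsilon n}$. Since all the coefficient vectors have norm ≺ 1, (i) follows.

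(ii) We use the notation of Appendix B for model M. By (i) and the second comparison in Appendix C, the FPE and VR of the AIC and BIC forecasts agree with those of model M up to relative errors ≺ t. Since $FPE_M\prec\tau$, the difference in FPE is $o(\tau\sigma_\tau)$. This proves the claim for AIC and BIC.

For QRIC, let $n_-$ be the number of negative residuals of model M. There are exactly k zero residuals.

If $r_i(\hat\theta)>0$, then $a_i=\tau$, and (A.2) gives $r_i(\hat\theta^{-i})\ge0$. This sign relation also appears in Gibbs et al. (2025, Proposition 3.1). By (C.3) and Theorem 3.2,

$$n_-+k\ge n\widehat{VR}^{<}=T\{\Lambda+o_P(1)\}.\tag{D.1}$$

For an upper bound on $n_-$, put $u_j=\hat b+z_j'\hat\beta$. By (B.1),

$$T^{-1}\sum_j(u_j-\xi_j)_+=G(\hat b,\hat\beta)+\hat b\le\Lambda-\gamma+o_P(1).\tag{D.2}$$

By (R2), the positive terms of this sum are conditionally independent, with survival functions $u\mapsto F_\tau(u_j-u)/F_\tau(u_j)$. Fix K > 0. For $u_j\ge-K$, log-concavity shows that this ratio is at least

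$$F_\tau(-K-u)/F_\tau(-K)\to e^{-u}.$$

The positive terms with $u_j<-K$ have $\xi_j<-K$, so there are at most $T\{e^{-K}+o_P(1)\}$ of them. Truncate the other terms at K and apply Chebyshev's inequality, recalling that $n_-\le T$. The left side of (D.2) is then at least

$$(1-e^{-K})(n_-/T-e^{-K})-o_P(1).$$

Letting K → ∞ gives $n_-\le T\{\Lambda-\gamma+o_P(1)\}$.

Now Λ − γ < 1 < Λ and h = o(τ). Together with (D.1), this shows that $\tilde F^{-1}(\tau-h)=\tilde F^{-1}(\tau+h)=0$ with probability tending to one. On that event QRIC minimizes the in-sample loss alone. Every average is a coefficient vector in model M, whose loss has the unique minimizer $\hat\theta_M$. So the QRIC forecast is that of model M. ■
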